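# Embedding-Size in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional independence between texts need not survive when the texts are replaced by embeddings. We determine how large the embeddings must be, in the worst case, for it to survive approximately. Suppose that $X$ and $Y$ carry $a$ and $b$ bits of information about $Z$. The smallest spurious residual correlation that an embedding of $Z$ of size $S\ge\max\{a,b\}$ can guarantee is exactly $\sqrt{ab}/S$, and arbitrary tests approximately keep their level up to a sample size of order $S/(ab)$. In causal discovery, each embedding is both tested and conditioned on, and the answer changes. For a Markov chain of $2m$ variables whose $\ell$-bit end points are kept, preserving the conditional independences in total variation requires a size that is a tower of $m-1$ exponentials in a power of $\ell$, and this height suffices. The lower bound holds even for randomized embeddings designed jointly with knowledge of the distribution. For residual correlation tests with a tolerance, the required size is only exponential in $m$.

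## 1 Introduction

When $Z$ is a text or an image, the conditional independence (CI) hypothesis $H_0\colon X\perp\!\!\!\perp Y\mid Z$ is tested by conditioning on an embedding $V$ of $Z$. The usual justification is that $V$ is sufficient, meaning that it keeps everything $Z$ says about $X$ or about $Y$ (Simnacher et al., 2026). Thams and Lundborg (2026) show that a residual correlation test needs less, and they give a robust test that is valid when the bias is below a declared tolerance. On their generated text, every embedding they try is biased, and they leave open how an embedding should be adapted to ensure validity.

This raises the question of whether a valid embedding of reasonable size exists at all. The question is most pressing in constraint-based causal discovery (Spirtes et al., 2000), where many hypotheses are tested on the same embedded variables.

**Example 1.1.** A referral code $Z_1$ leads to a clinical note $Z_2$, the note to a discharge letter $Z_3$, and the letter to an outcome code $Z_4$, so that the four variables form a Markov chain. An analyst keeps the two short codes and embeds the two long texts. For the embedded variables to form a Markov chain, the embedded note must explain the dependence between the referral code and the embedded letter. Likewise, the embedded letter must explain the dependence between the embedded note and the outcome code. Enlarging either embedding may therefore oblige the analyst to enlarge the other. We show that this can continue until the embeddings are exponentially large in a power of the length of the codes, and that each further pair of texts adds another exponential.

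Our contributions are the following worst-case sizes.

| | One conditioning variable | Chain of $2m$ variables |
|---|---|---|
| Residual correlations at most $B$, for small $B$ | exactly $\sqrt{ab}/B$ | $\ell\,B^{-\Theta(m)}$ |
| All tests approximately valid | order $nab$ at sample size $n$ | tower of height $m-1$ |

In Section 2, we treat a single test and show that an information bottleneck is optimal, whereas sufficiency can be exponentially more expensive. In Section 3, we state our main result, the tower bound for chains (Theorem 3.2). We also show that restricting attention to residual correlations, as Thams and Lundborg propose, reduces the tower to a single exponential.

### 1.1 Related work

**CI testing and embeddings.** Simnacher et al. (2026) and Thams and Lundborg (2026) analyse tests for a given embedding. Fröhlich et al. (2025) learn spectral representations for a CI test, and Sun et al. (2024) correct a test for discretization. To our knowledge, no lower bounds against all embeddings were known. Relaxed common information (Sula and Gastpar, 2019) trades size against residual dependence, but its auxiliary variable may depend on $(X,Y)$ directly. Geiger (2022) surveys the coarsening of Markov chains.

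**Information bottleneck and pinning.** The bottleneck is due to Tishby et al. (1999). Wu and Fischer (2020) relate its multiplier to a conditional maximal correlation, and Proposition 2.3(i) is essentially their observation. The two-sided inequality behind part (ii) is of the type studied by Beigi and Gohari (2015). The order of the upper bound in Theorem 2.5 can also be derived from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013). Section 2 applies these tools to testing and shows that the resulting bounds cannot be improved.

**Regularity lemmas.** The contrast in Section 3 resembles that between Szemerédi's regularity lemma, which needs a tower (Gowers, 1997), and its weak version, which needs an exponential (Frieze and Kannan, 1999). As in Gowers's argument, each refinement forces another. Our construction is different, and it uses the comparison of rows and columns of a bivariate polynomial from low-degree testing (Arora and Safra, 1998).

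### 1.2 Notation

Random variables take values in standard Borel spaces. The logarithm $\log$, entropy $H$ and mutual information $I$ are to base two. An *embedding* of $Z$ is a variable $V=\psi(Z,U)$, where $U$ is independent noise. A *refinement* of $V$ is an embedding of the form $(V,W)$.

The *size* of $V$ is $I(Z;V)$. An embedding stored in $S$ bits has size at most $S$, so our lower bounds apply to vectors of finite precision. Conversely, an embedding of size $S$ can be generated from an independent seed and a code of expected length at most $S+\log(S+1)+5$ (Li and El Gamal, 2018).

We set $\operatorname{tow}_0(x):=x$ and $\operatorname{tow}_{k+1}(x):=2^{\operatorname{tow}_k(x)}$. Proofs are collected in Appendix A.

## 2 Embedding the conditioning variable

### 2.1 Measures of bias

For a square-integrable function $f$ of $(X,V)$, let
$$\sigma_V^2(f):=\mathbb E[\operatorname{Var}(f\mid V)],\qquad \Delta_V(f):=\mathbb E[f\mid Z,V]-\mathbb E[f\mid V],\qquad R_V^2(f):=\frac{\mathbb E[\Delta_V(f)^2]}{\sigma_V^2(f)},$$
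with $0/0:=0$, and likewise for a function $g$ of $(Y,V)$. The law of total covariance gives
$$\mathbb E[\operatorname{Cov}(f,g\mid V)]=\mathbb E[\operatorname{Cov}(f,g\mid Z,V)]+\mathbb E[\Delta_V(f)\Delta_V(g)].\tag{2.1}$$
The first term on the right vanishes under $H_0$, and the second is the bias. Let $P^V$ be the law obtained by drawing $V$, and then drawing $X$ and $Y$ independently from their conditional laws given $V$.

**Definition 2.1 (Measures of bias).** Let
$$\rho_V:=\sup_{f,g}\frac{|\mathbb E[\operatorname{Cov}(f,g\mid V)]|}{\sigma_V(f)\,\sigma_V(g)},\qquad \tau_V:=\sup_{A}\big|P((X,Y,V)\in A)-P^V(A)\big|.$$

Each measure vanishes if and only if $X\perp\!\!\!\perp Y\mid V$, but they govern different tests. The first is the measure in Example 2.2(a) of Thams and Lundborg (2026). Under their conditions on the regressions, their robust test with tolerance $B$ is asymptotically valid for a pair $(f,g)$ exactly when the ratio above is at most $B$. Thus $\rho_V$ is the smallest tolerance that works for all pairs.

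The second measure governs arbitrary tests. Call a test *calibrated* if it rejects with probability at most $\alpha$ on $n$ independent draws from $P^V$. Any test of level $\alpha$ over a class of embedded null distributions containing $P^V$ is calibrated.

### 2.2 Training for a tolerance

Fix $\beta_X,\beta_Y\ge0$ such that $\beta_XI(X;Z)+\beta_YI(Y;Z)<\infty$, where a term with multiplier zero is omitted. Let
$$\mathcal L(V):=\beta_XI(X;V)+\beta_YI(Y;V)-I(Z;V).$$

**Definition 2.2 (Bottleneck embedding).** We call $V$ a bottleneck embedding if $\mathcal L(V)\ge0$ and no refinement of $V$ increases $\mathcal L$.

Every maximizer of $\mathcal L$ qualifies. The definition involves only the laws of $(X,Z)$ and of $(Y,Z)$.

**Proposition 2.3 (The multiplier is a tolerance).** *A bottleneck embedding exists. Every bottleneck embedding $V$ has size at most $\beta_XI(X;Z)+\beta_YI(Y;Z)$. It satisfies each of the following bounds whenever the multipliers in that bound are positive.*

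*(i) $R_V^2(f)\le1/\beta_X$ for all $f$, and $R_V^2(g)\le1/\beta_Y$ for all $g$.*

*(ii) $|\mathbb E[\Delta_V(f)\Delta_V(g)]|\le\sigma_V(f)\sigma_V(g)/(2\sqrt{\beta_X\beta_Y})$ for all $f$ and $g$.*

*(iii) Under $H_0$, $I(X;Y\mid V)\le I(Y;Z)/\beta_X$.*

Part (ii) does not assume $H_0$. By (2.1), the embedding therefore also preserves residual covariances under alternatives, up to the same tolerance.

No other construction does better in the worst case. Let $\mathcal P(a,b)$ be the class of distributions that satisfy $H_0$, $I(X;Z)\le a$ and $I(Y;Z)\le b$. It contains every null distribution in which $X$ and $Y$ are strings of $a$ and $b$ bits, however long $Z$ is.

**Theorem 2.4 (Optimal tolerance).** *For all $a,b,S>0$,*
$$\sup_{P\in\mathcal P(a,b)}\ \inf_{V:\,I(Z;V)\le S}\rho_V=\sqrt{\min\{1,a/S\}\,\min\{1,b/S\}}.$$

### 2.3 Testing beyond residual correlations

**Theorem 2.5 (Critical sample size).**

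*(i) For every $P\in\mathcal P(a,b)$ and $S>0$, there is an embedding of size at most $S$ for which every calibrated test rejects with probability at most $\alpha+\sqrt{nab/S}$.*

*(ii) For integers $a,b\ge1$ and $S\ge ab$, there is a $P\in\mathcal P(a,b)$ such that, for every embedding of size at most $S$ and every $n\ge24\ln(1/\alpha)\,S/(ab)$, some calibrated test rejects with probability one.*

The distribution in (ii) is the following. It is also the basis of the construction in Section 3.

**Example 2.6 (A row and a column).** Let $Z$ consist of $M$ tables of independent fair bits, each with $a$ rows and $b$ columns. Let $X$ be a random column of a random table, together with its position. Independently, let $Y$ be a random row of a random table, together with its position. Then $P\in\mathcal P(a,b)$. When $X$ and $Y$ come from the same table, they share one entry. The embedding cannot know which entry this will be, so it has to retain nearly all of them.

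The example also separates validity from sufficiency. Since the columns are independent, $I(X;V)\le I(Z;V)/(Mb)$, and similarly $I(Y;V)\le I(Z;V)/(Ma)$. Take $a=b$ and $M=2^a$, so that $X$ and $Y$ have at most $3a$ bits. Retaining half of the information about either variable then requires size $2^{a-1}a^2$, whereas size $a/B$ gives $\rho_V\le B$.

## 3 Embedding every variable of a chain

### 3.1 Definition

Let $m\ge2$, and let $Z_1,\dots,Z_{2m}$ be a Markov chain in which $Z_1$ and $Z_{2m}$ are strings of $\ell$ bits. An *embedded chain* consists of embeddings $V_i=\psi_i(Z_i,U_i)$ with independent noise variables, such that $V_1=Z_1$ and $V_{2m}=Z_{2m}$. Something must be kept, since constant embeddings satisfy every CI.

For $1<i<2m$, the hypothesis $Z_{<i}\perp\!\!\!\perp Z_{>i}\mid Z_i$ is true, and it is tested through $V_{<i}\perp\!\!\!\perp V_{>i}\mid V_i$. Let $\rho_i$ and $\tau_i$ be the measures of Definition 2.1 with $(X,Y,V)=(V_{<i},V_{>i},V_i)$.

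**Definition 3.1 (Required size).** Let
$$S_\tau(m,\ell,\varepsilon):=\sup\ \inf\ \max_i I(Z_i;V_i),$$
where the supremum is over chains and the infimum is over embedded chains with $\tau_i\le\varepsilon$ for all $i$. Define $S_\rho(m,\ell,B)$ in the same way, with the constraints $\rho_i\le B$.

### 3.2 Testing with arbitrary tests

Theorem 2.5 suggests making each embedding larger than the product of the sizes of its neighbours. Two adjacent embeddings cannot both satisfy this. One can instead work inwards from both ends and make each embedding approximately sufficient for those outside it, at the cost of one exponential per step. The next result shows that none of these exponentials can be avoided.

**Theorem 3.2 (Tower bound).** *Suppose that $\sqrt\ell/8\ge\max\{24,\,6+\log m\}$ and $2^{-\ell}\le\varepsilon\le1/(128m^2)$. Then*
$$\operatorname{tow}_{m-1}\big(\sqrt\ell/8\big)\ \le\ S_\tau(m,\ell,\varepsilon)\ \le\ \operatorname{tow}_{m-1}(2\ell).$$
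*The upper bound is achieved by deterministic embeddings with that many bits. The lower bound holds for a chain with finite state spaces that does not depend on $\varepsilon$.*

The violation left by smaller embeddings is detectable at a sample size polynomial in $m$.

**Corollary 3.3 (False rejections).** *Let $\varepsilon=1/(128m^2)$, and embed the chain of Theorem 3.2 with all sizes below $\operatorname{tow}_{m-1}(\sqrt\ell/8)$.*

*(i) For some $i$ and every $n\ge2\ln(1/\alpha)/\varepsilon^2$, a calibrated test of $V_{<i}\perp\!\!\!\perp V_{>i}\mid V_i$ rejects with probability at least $1-\alpha$.*

*(ii) For some $j$ and $k\ge j+2$, we have $I(V_j;V_k\mid V_{j+1},\dots,V_{k-1})\ge2\varepsilon^2/m^2$.*

The proof turns Example 2.6 into a gate. If a row of a table is known on one side of a variable and a column on the other, then the embedding of that variable must contain the table. We let part of this table be a row of a larger table, placed at another variable, which is then forced in turn. Two variables can double the table back and forth while using only a short column at each step. In this way, $\ell$ bits at the ends force $2^{\Omega(\sqrt\ell)}$ bits at the next two variables, and these serve as the ends for the next stage.

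The number of gates is itself a tower, so we cannot afford a loss of $\varepsilon$ per gate. The main step of the proof bounds the probability that the *first* decoding error occurs at a given variable, with one use of $\tau_i\le\varepsilon$ for all gates placed there.

### 3.3 Testing under a tolerance

**Theorem 3.4 (Residual correlations in a chain).** *For $0<B\le1/16$ and $\ell\ge2/B^2$,*
$$\ell\,(8B)^{-(m-1)}\ \le\ S_\rho(m,\ell,B)\ \le\ \ell\,(1+B^{-2})^{m-1}.$$
*The upper bound holds for all $\ell$ and all $B>0$.*

The embeddings in the upper bound are bottleneck embeddings, fitted one at a time from the ends inwards. They make the tolerance $B$ hold simultaneously for all $i$ and all square-integrable transformations of the tested variables.

## 4 Discussion

For a single test, a valid embedding can be exponentially smaller than a sufficient one, and the tolerance can be built into the training objective. For a chain and arbitrary tests, this saving disappears, since validity requires a tower of the same height as the construction by sufficiency. Residual correlation tests avoid the tower. The choice of test can thus decide whether embedded causal discovery is possible with embeddings of any feasible size.

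Our results concern worst cases and population quantities. The chains in the lower bounds are algebraic, and natural text may be easier to embed. The upper bounds require embeddings fitted to the true distribution, so they do not circumvent the hardness result of Shah and Peters (2020). We have not determined the top argument of the tower, between $\sqrt\ell$ and $\ell$, or the base in Theorem 3.4, between $B^{-1}$ and $B^{-2}$.

## Appendix A. Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.3.** Let $c:=\beta_XI(X;Z)+\beta_YI(Y;Z)$. By data processing, $\mathcal L\le c$, and $\mathcal L(V)\ge0$ implies $I(Z;V)\le c$.

For existence, let $V^0$ be constant. Given $V^j$, let $\gamma_j\in[0,c]$ be the supremum of the increase in $\mathcal L$ over its refinements, and choose $V^{j+1}=(V^j,W^j)$ with an increase of at least $\gamma_j/2$. Since $\mathcal L$ is bounded above, $\gamma_j\to0$. Let $V:=(W^0,W^1,\dots)$. Mutual information is continuous along increasing $\sigma$-algebras, so $\mathcal L(V^j)\to\mathcal L(V)\ge0$. A refinement of $V$ refines every $V^j$, so its value is at most $\mathcal L(V^j)+\gamma_j\to\mathcal L(V)$.

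Now let $V$ be any bottleneck embedding. By the chain rule, every refinement $(V,W)$ satisfies
$$\beta_XI(X;W\mid V)+\beta_YI(Y;W\mid V)\le I(Z;W\mid V).\tag{A.1}$$
Let $h$ be a bounded function of $(Z,V)$ with $\mathbb E[h\mid V]=0$. For small $\delta$, let $W\in\{-1,1\}$ have conditional mean $\delta h$ given $(X,Y,Z,V)$. Write $\varphi(x)=x^2/(2\ln2)+O(x^4)$ for one minus the entropy of a sign with mean $x$. Then $I(Z;W\mid V)=\mathbb E[\varphi(\delta h)]$ and $I(X;W\mid V)=\mathbb E[\varphi(\delta\,\mathbb E[h\mid X,V])]$, and likewise for $Y$. Dividing (A.1) by $\delta^2$ and letting $\delta\to0$ gives
$$\beta_X\|\mathbb E[h\mid X,V]\|_2^2+\beta_Y\|\mathbb E[h\mid Y,V]\|_2^2\le\|h\|_2^2.$$
By density, this extends to square-integrable $h$ with $\mathbb E[h\mid V]=0$.

Suppose that $\sigma_V(f),\sigma_V(g)\le1$. We have $\mathbb E[h\Delta_V(f)]=\mathbb E\big[\mathbb E[h\mid X,V]\,(f-\mathbb E[f\mid V])\big]$, and likewise for $g$. The Cauchy–Schwarz inequality therefore yields
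$$\beta_X\,\mathbb E[h\Delta_V(f)]^2+\beta_Y\,\mathbb E[h\Delta_V(g)]^2\le\|h\|_2^2.$$
Hence the Gram matrix of $\sqrt{\beta_X}\Delta_V(f)$ and $\sqrt{\beta_Y}\Delta_V(g)$ has both eigenvalues in $[0,1]$. Its diagonal entries are at most one, which gives (i). Its off-diagonal entry is, in absolute value, at most half the difference of the eigenvalues, which gives (ii).

For (iii), let $W$ be a fresh draw from the law of $Y$ given $Z$. Under $H_0$, $(X,W,Z,V)$ has the law of $(X,Y,Z,V)$. So (A.1) gives $\beta_XI(X;Y\mid V)\le I(Z;Y\mid V)\le I(Z;Y)$. ∎

**Lemma A.1 (A shared value).** *Let $\xi$ be a finite-valued function of $Z$. Let $E\in\sigma(X)$ and $E'\in\sigma(Y)$ have probabilities $p,q>0$, and suppose that $1_E$, $1_{E'}$ and $(Z,V)$ are mutually independent. Suppose also that $X$ determines $\xi$ on $E$ and that $Y$ determines $\xi$ on $E'$. If $\xi$ is not almost surely a function of $V$, then $\rho_V\ge\sqrt{pq}$.*

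**Proof.** Code the values of $\xi$ by distinct real numbers, and let $\zeta:=\xi-\mathbb E[\xi\mid V]$, so that $\mathbb E[\zeta^2]>0$. Then $f:=1_E\zeta$ and $g:=1_{E'}\zeta$ are functions of $(X,V)$ and of $(Y,V)$, with conditional mean zero given $V$. Moreover, $\mathbb E[f^2]=p\,\mathbb E[\zeta^2]$, $\mathbb E[g^2]=q\,\mathbb E[\zeta^2]$ and $\mathbb E[fg]=pq\,\mathbb E[\zeta^2]$. ∎

**Proof of Theorem 2.4.** Take $(\beta_X,\beta_Y)$ equal to $(S/(2a),S/(2b))$, to $(S/a,0)$, and to $(0,S/b)$. Each choice gives an embedding of size at most $S$. By (2.1) and Proposition 2.3(ii), the first has $\rho_V\le\sqrt{ab}/S$. By Proposition 2.3(i), the Cauchy–Schwarz inequality and $R_V^2\le1$, the other two have $\rho_V\le\sqrt{a/S}$ and $\rho_V\le\sqrt{b/S}$. Together with $\rho_V\le1$, this proves the upper bound.

For the lower bound, let $Z$ be finite with entropy $N>S$. Let $X$ equal $Z$ with probability $p:=\min\{1,a/N\}$ and be blank otherwise. Define $Y$ independently in the same way, with $q:=\min\{1,b/N\}$. This distribution lies in $\mathcal P(a,b)$. No embedding of size at most $S$ determines $Z$, so Lemma A.1 gives $\rho_V\ge\sqrt{pq}$. Let $N\downarrow S$. ∎

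**Proof of Theorem 2.5.** (i) Take $(\beta_X,\beta_Y)=(S/(2a),S/(2b))$. By Proposition 2.3(iii), the relative entropy of the law of $(X,Y,V)$ with respect to $P^V$ is $I(X;Y\mid V)\le2ab/S$. By Pinsker's inequality, the $n$-fold products differ by at most $\sqrt{nab\ln2/S}$ in total variation.

(ii) Use Example 2.6 with $M:=\lceil2S/(ab)\rceil\le3S/(ab)$, so that $Z$ has $N=Mab\ge2S$ entries. Let $\pi_j$ be the conditional probability, given $V$, that entry $j$ is one. The conditional entropies of the entries sum to at least $H(Z\mid V)\ge N/2$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so Jensen's inequality gives $N^{-1}\sum_j\mathbb E[\pi_j(1-\pi_j)]\ge1/16$.

Say that an observation has a conflict if $X$ and $Y$ come from the same table and differ at their common entry. Under $P$, this never happens. Under $P^V$, it has probability
$$\frac1{MN}\sum_j2\,\mathbb E[\pi_j(1-\pi_j)]\ge\frac1{8M}.$$
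The test that rejects when there is no conflict is therefore calibrated for $n\ge8M\ln(1/\alpha)$, and it always rejects under $P$. ∎

### A.2 Upper bounds in Theorems 3.2 and 3.4

We construct $V_2,\dots,V_m$ in this order, and $V_{2m-1},\dots,V_{m+1}$ symmetrically. In every embedded chain, $V_{<i}\perp\!\!\!\perp V_{>i}\mid Z_i$. The bounds below for $i\le m$ hold however $V_{>i}$ is later chosen.

For Theorem 3.2, suppose that $X:=V_{<i}$ takes $N\le2^\kappa$ values, where $\kappa\ge\ell$. Let $V_i$ list the integers $\lfloor N\,P(X=x\mid Z_i)/\varepsilon\rfloor$ over all $x$. Then $|P(X=x\mid Z_i)-P(X=x\mid V_i)|\le\varepsilon/N$ for all $x$. Replacing the first kernel by the second turns the true law of the embedded chain into $P^{V_i}$, so $\tau_i\le\varepsilon$.

The variable $V_i$ takes at most $(2N/\varepsilon)^N$ values. Since $\varepsilon\ge2^{-\kappa}$ and $\kappa\ge5$, the vector $V_{\le i}$ needs at most $\kappa+2^\kappa(2\kappa+1)\le2^{2\kappa-1}$ bits. By induction, $V_{\le m}$ needs at most $\operatorname{tow}_{m-1}(2\ell)/2$ bits.

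For Theorem 3.4, let $V_i$ be a bottleneck embedding of $Z_i$ for $X=V_{<i}$, with $\beta_X=B^{-2}$ and $\beta_Y=0$. As in the proof of Theorem 2.4, $\rho_i\le B$. Let $\kappa_i:=\sum_{j\le i}I(Z_j;V_j)$. Since the noise variables are independent,
$$I(V_{<i};Z_i)\le I(V_{<i};Z_{<i})\le\kappa_{i-1}.$$
Hence $\kappa_i\le(1+B^{-2})\kappa_{i-1}$ by Proposition 2.3, and $\kappa_1\le\ell$. ∎

### A.3 Chains built from gates

A *gate* is specified by a field $\mathbb F$ with $2^e$ elements, integers $u,w\ge2$, and a set $D\subset\mathbb F$ whose cardinality $d$ is a power of two, with $d+\max\{u,w\}\le2^e$. Fix subsets $D_x$ and $D_y$ of $\mathbb F\setminus D$ with $u-1$ and $w-1$ elements.

Let $O$ be uniform among the polynomials in $\mathbb F[x,y]$ of degree less than $u$ in $x$ and less than $w$ in $y$. Independently, let $(r,s)$ be uniform on $D^2$. Define

- the *column* $C:=(s,O(\cdot,s))$, a string of $\log d+ue\le(u+1)e$ bits;
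- the *row* $\Lambda:=(r,O(r,\cdot))$, a string of $\log d+we\le(w+1)e$ bits;
- the *output* $\Gamma:=O|_{D_x\times D_y}$, a string of $(u-1)(w-1)e$ bits.

We call $C$ and $\Lambda$ the *messages* of the gate. A column $(s,c)$ and a row $(r,\lambda)$ *agree* if $c(r)=\lambda(s)$. Interpolation on the grid $(D_x\cup\{r\})\times(D_y\cup\{s\})$ shows that
$$(O,r,s)\mapsto\big((C,\Lambda),\Gamma\big)\ \text{ is a bijection onto }\ \{\text{agreeing pairs}\}\times\{0,1\}^{(u-1)(w-1)e}.\tag{A.2}$$
In particular, $(C,\Lambda)$ is uniform on the agreeing pairs, and $\Gamma$ is uniform and independent of it. Each message on its own is a uniform string.

A *wiring* is a list of gates $t=1,\dots,T$, each with an *owner* $i(t)\in\{2,\dots,2m-1\}$. Each message is assigned a block of bit positions, either in the output of an earlier gate or in one of two end strings of $\ell$ bits, and the blocks are disjoint. The end strings are located at nodes $1$ and $2m$, and an output is located at the owner of its gate. The node at which the block of a message is located is the *holder* of that message. We require the two holders of each gate to lie strictly on opposite sides of its owner. A node strictly between the owner and the holder *relays* the message.

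A wiring defines a distribution as follows.

1. Draw the pairs $(C_t,\Lambda_t)$ independently, each uniform on the agreeing pairs.
2. Write each message in its block. Fill all other positions of the outputs and end strings with independent fair bits.
3. Obtain $(O_t,r_t,s_t)$ from $((C_t,\Lambda_t),\Gamma_t)$ by (A.2).

Let $Z_1$ and $Z_{2m}$ be the end strings. For $1<i<2m$, let $Z_i$ consist of the polynomials $O_t$ with $i(t)=i$ and the messages that $i$ relays.

**Lemma A.2 (Wired chains).** *The variables $Z_1,\dots,Z_{2m}$ form a Markov chain. Each $O_t$ is uniform. In every embedded chain, $(r_t,s_t)$ is uniform on $D_t^2$ and independent of $(Z_{i(t)},V_{i(t)})$.*

**Proof.** The pairs and the filling bits are jointly uniform on a finite set, and they can be read from $(Z_1,\dots,Z_{2m})$. This tuple is therefore uniform on its range. By (A.2), a tuple is in the range if and only if two conditions hold for every message:

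- its copies at consecutive relaying or holding nodes coincide;
- its copy at the node next to the owner is a column, respectively a row, of the polynomial of its gate.

Each condition involves two adjacent nodes. The probability mass function is thus a product of functions of $(z_i,z_{i+1})$, which gives the Markov property.

Fix $i$. The two messages of a gate travel in opposite directions. Hence node $i$ holds or relays at most one message of each gate, and none of a gate that it owns. It follows that the outputs located at $i$ and the messages relayed by $i$ are independent uniform strings, which are jointly independent of the pairs $(C_t,\Lambda_t)$ with $i(t)=i$. By (A.2), the triples $(O_t,r_t,s_t)$ with $i(t)=i$ are uniform, independent of each other, and independent of the relayed messages. The remaining claims follow, since $U_i$ is independent noise. ∎

### A.4 Lower bound in Theorem 3.2

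**The wiring.** Let $J_1:=\lceil\sqrt\ell/8\rceil$ and $J_{k+1}:=2^{J_k}$. The assumptions give $J_1\ge24$, $2^{J_1}\ge64m$ and $48J_1^2\le\ell$.

There are stages $k=1,\dots,m-1$. Stage $k$ has gates $(k,j)$ for $j=1,\dots,2J_k$, and all gates are ordered lexicographically. Gate $(k,j)$ has
$$e=4J_k,\qquad d=2^{e-1},\qquad u=8,\qquad w=2^j.$$
Its owner is $k+1$ for odd $j$ and $2m-k$ for even $j$.

Stage $k$ uses a *left store* at node $k$ and a *right store* at node $2m+1-k$, each consisting of at least $48J_k^2$ unassigned positions. For $k=1$, these are the end strings. The messages are assigned as follows.

- The column of $(k,j)$ goes to the left store for odd $j$ and to the right store for even $j$.
- The row of $(k,1)$ goes to the right store.
- For $j\ge2$, the row of $(k,j)$ goes to the output of $(k,j-1)$.

Each store receives at most $9eJ_k+3e\le48J_k^2$ bits. The output of $(k,j)$ has $7(w-1)e$ bits and receives at most $(2w+1)e$, which leaves at least $(5w-8)e\ge we$ positions unassigned. For each of the last two gates of the stage, this is at least $2J_k4^{J_k}\ge48J_{k+1}^2$. These positions are located at nodes $k+1$ and $2m-k$, and they form the stores of stage $k+1$.

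The two holders of each gate lie on opposite sides of its owner, so this is a wiring. We will also use that *the holder of every column is adjacent to the owner*.

Let $\eta_t:=(w_t+6)/d_t$ and $\eta:=\sum_t\eta_t$. Then
$$\eta\le\sum_k(2^{2J_k+1}+12J_k)\,2^{1-4J_k}\le\sum_k8\cdot4^{-J_k}\le16\cdot4^{-J_1}\le\frac1{256m^2}.\tag{A.3}$$
Two distinct polynomials of gate $t$ differ by a nonzero polynomial of total degree at most $w_t+6$. By the Schwartz–Zippel lemma, they coincide at a uniform point of $D_t^2$ with probability at most $\eta_t$. In particular, they have the same column at a uniform $s\in D_t$ with probability at most $\eta_t$.

**Decoding.** Fix an embedded chain with $\tau_i\le1/(128m^2)$ for all $i$. We define estimates $\hat O_t$ recursively. Let $G_t$ be the event that $\hat O_{t'}=O_{t'}$ for all $t'<t$, and let
$$\hat O_t:=\arg\max_o\ P(G_t,\,O_t=o\mid V_{i(t)}),$$
with ties broken in a fixed order. Thus $\hat O_t$ is a function of $V_{i(t)}$ alone. The events $F_t:=G_t\cap\{\hat O_t\ne O_t\}$ are disjoint, and
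$$p_i:=\sum_{t:\,i(t)=i}P(F_t)$$
is the probability that the first error occurs at node $i$.

Let $\hat C_t$ and $\hat\Lambda_t$ be the strings found in the blocks of $C_t$ and $\Lambda_t$ when each output is computed from the estimated polynomial. Each is a function of the embedding at its holder, and both are correct on $G_t$.

Let $A$ be the set of values of $(V_1,\dots,V_{2m})$ for which there is a $t$ such that
$$\hat C_{t'}\text{ is a column of }\hat O_{t'}\text{ for all }t'<t,\qquad\text{and}\qquad\hat C_t\text{ and }\hat\Lambda_t\text{ do not agree}.\tag{A.4}$$

**The set $A$ is unlikely under the true law.** Suppose that (A.4) holds. True messages always agree, so $G_t$ fails, and $F_{t'}$ occurs for some $t'<t$. Then $C_{t'}=\hat C_{t'}$ is a column of both $O_{t'}$ and $\hat O_{t'}\ne O_{t'}$. By Lemma A.2, $s_{t'}$ is uniform and independent of $(O_{t'},\hat O_{t'})$, so this has probability at most $\eta_{t'}$. Summing over $t'$ gives
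$$P\big((V_1,\dots,V_{2m})\in A\big)\le\eta.\tag{A.5}$$

**Errors at node $i$ make $A$ likely under $P^{V_i}$.** Fix $1<i<2m$. The columns of the gates owned by $i$ are all held on one side of $i$, and their rows on the other. Take two copies of all random variables, marked $'$ and $''$, which share $V_i$ and are conditionally independent given $V_i$. Form a spliced vector from $V_i$, the embeddings of the first copy on the side of the columns, and those of the second copy on the side of the rows. The spliced vector has law $P^{V_i}$.

For $t$ with $i(t)=i$, let
$$E_t:=G_t'\cap F_t''\cap\{O_t'\ne O_t''\}.$$
These events are disjoint because the $F_t''$ are.

On $E_t$, the event $G_t$ holds in both copies. Each condition in the first part of (A.4) involves two adjacent nodes, so on the spliced vector it is evaluated within a single copy. It therefore holds. Moreover, the messages of gate $t$ decoded from the spliced vector are $C_t'$ and $\Lambda_t''$. Hence, on $E_t$, the spliced vector lies in $A$ unless
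$$O_t'(r_t'',s_t')=O_t''(r_t'',s_t').$$
By Lemma A.2 and the conditional independence of the copies, $(r_t'',s_t')$ is uniform on $D_t^2$ given $(V_i,Z_i',Z_i'')$. The probability that this equality holds while $O_t'\ne O_t''$ is thus at most $\eta_t$. Consequently,
$$P^{V_i}(A)\ge\sum_{t:\,i(t)=i}P(E_t)-\eta.\tag{A.6}$$

Since $\hat O_t$ is a maximizer, every $o\ne\hat O_t$ satisfies $P(G_t,O_t=o\mid V_i)\le P(G_t\mid V_i)/2$. With $x_t:=P(F_t\mid V_i)$, this gives
$$P(E_t\mid V_i)=\sum_{o\ne\hat O_t}P(G_t,O_t=o\mid V_i)\,P(G_t,O_t\ne o\mid V_i)\ge\tfrac12\,x_t\,P(G_t\mid V_i).$$
The event $G_t$ contains $F_{t'}$ for all $t'\ge t$. Summing only over gates owned by $i$, we obtain
$$\sum_tP(E_t\mid V_i)\ge\frac12\sum_t\sum_{t'\ge t}x_tx_{t'}\ge\frac14\Big(\sum_tx_t\Big)^2.$$
By Jensen's inequality and (A.6),
$$P^{V_i}(A)\ge p_i^2/4-\eta.\tag{A.7}$$

**Conclusion.** Combining (A.3), (A.5) and (A.7) gives $p_i^2/4\le\tau_i+2\eta\le1/(64m^2)$, so $p_i\le1/(4m)$. There are $2m-2$ interior nodes, so all polynomials are decoded correctly with probability at least $1/2$.

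The last polynomial $O_T$ is a function of $Z_{m+1}$, and it consists of $K:=32J_{m-1}4^{J_{m-1}}$ uniform bits. By Fano's inequality,
$$I(Z_{m+1};V_{m+1})\ge I(O_T;V_{m+1})\ge K/2-1\ge2^{J_{m-1}}=\operatorname{tow}_{m-1}(J_1).$$
Since $J_1\ge\sqrt\ell/8$, the lower bound follows. ∎

### A.5 Proof of Corollary 3.3

By Section A.4, $\tau_i>\varepsilon$ for some $i$. Choose a set $A$ whose probability under $P^{V_i}$ exceeds its true probability by more than $\varepsilon$. Reject when its empirical frequency is below $P^{V_i}(A)-\varepsilon/2$. By Hoeffding's inequality, both error probabilities are at most $\exp(-n\varepsilon^2/2)\le\alpha$, which proves (i).

By Pinsker's inequality and the chain rule,
$$2\varepsilon^2\le I(V_{<i};V_{>i}\mid V_i)=\sum_{j<i<k}I(V_j;V_k\mid V_{j+1},\dots,V_{k-1}).$$
The sum has at most $m^2$ terms, which proves (ii). ∎

### A.6 Lower bound in Theorem 3.4

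Let $d$ be the power of two with $1/(2B)\le d<1/B$, so that $d\ge8$ and $\ell\ge2d^2$. Put $e_1:=\lfloor\ell/(2d+2)\rfloor$ and $e_{k+1}:=de_k/4$. Then $e_1\ge d-1\ge\log(2d)$ and $e_1\ge\ell/(4d)$.

Stage $k=1,\dots,m-1$ has two gates with $u=w=|D|=d$ and $e=e_k$, owned by $k+1$ and by $2m-k$. Both rows are held at node $k$ and both columns at node $2m+1-k$. They are placed in the end strings if $k=1$, and in the outputs of stage $k-1$ otherwise. They fit, because $2(d+1)e_1\le\ell$ and $2(d+1)e_{k+1}\le(d-1)^2e_k$.

Suppose that $\rho_i\le B$ for all $i$. We show by induction on $t$ that $O_t$ is almost surely a function of $V_{i(t)}$. Write $i=i(t)$. By the induction hypothesis, and because the ends are kept, $\Lambda_t$ is a function of $V_{<i}$ and $C_t$ is a function of $V_{>i}$.

For $(r,s)\in D_t^2$, apply Lemma A.1 with $\xi=O_t(r,s)$, $E=\{r_t=r\}$ and $E'=\{s_t=s\}$. Lemma A.2 supplies the required independence, and $\sqrt{pq}=1/d>B$. Hence $O_t(r,s)$ is a function of $V_i$. The values on $D_t^2$ determine $O_t$, which completes the induction.

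The embedding $V_m$ therefore determines a uniform polynomial of the last stage, and
$$I(Z_m;V_m)\ge d^2e_{m-1}\ge\ell\,(d/4)^{m-1}\ge\ell\,(8B)^{-(m-1)}.\qquad∎$$
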